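# Communication-Free Optimal Control of Balanced Linear Microgrids with a Common Clock: A Negative-Sequence Scheme and a Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passivity-based inverter control in a common reference frame gives plug-and-play stability, but it leaves the choice of operating point to a communication layer. We show that this layer can be removed on balanced linear networks when the inverters share a clock and their modulators do not saturate. The negative-sequence network is the adjoint of the positive-sequence network, so an arbitrarily small unbalance can carry Lagrange multipliers. Consider strongly convex local costs with strictly feasible convex limits on the steady-state positive-sequence voltages and currents. We give a local controller under which the positive-sequence operating point converges from every initial condition to the exact network-wide optimum. The controller uses no model of the lines or loads, and the proof retains all filter, line and load dynamics. Its gain bound depends only on the nominal frequency, the scale of the unbalance and a bound on the capacitor time constants. We also prove a converse for networks that may contain ideal transformers and constant-current loads. At a point where the cost has a nonzero gradient, a steady state made of finitely many sinusoids satisfies the first-order optimality condition on every network that could produce it if and only if its negative-sequence component is a nonzero multiple of the Lagrange multipliers.

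## I. INTRODUCTION

A microgrid formed by inverters must hold its frequency and voltages, respect the inverter ratings and distribute the load sensibly. It should continue to do so, without retuning, when lines and devices are added. Ojo, Watson, Laib and Lestas [1] address these requirements in a common rotating frame. Their primary controller is tuned so that its linearization is passive, which gives a decentralized stability test. A secondary controller exchanges data between inverters to share the load. Its convergence is analysed on a linearized quasi-static model, under a condition that involves the whole network.

Passivity thus keeps an operating point stable without knowledge of the network, but it does not tell the inverters which operating point to choose. A change at one inverter alters the voltages and currents of the others through unknown impedances. It is natural to ask whether the *best* operating point can be found in the same plug-and-play manner, with no data exchange and no network model.

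We answer this question for a class of circuits that contains the filter, line and impedance-load models of [1]. Besides passivity, we use three other features of that setting: reciprocity, phase symmetry and the common clock. The first two make the response of the network at frequency $-\omega_0$ the adjoint of its response at $+\omega_0$. The third lets every inverter use this response with the correct phase.

*Literature review:* Distributed averaging restores frequency and achieves power sharing or economic dispatch by means of a communication graph [2], [3]. Recent plug-and-play criteria are considerably less conservative than passivity [4], [5], but they concern small-signal stability of a given operating point.

Feedback optimization selects the operating point online [6]. It generally uses network sensitivities, data exchange and a plant-dependent gain bound [7]. Model-free versions replace the sensitivities by probing and a broadcast of measured costs [8]. Discarding the cross-sensitivities removes the communication, but leads to a Nash equilibrium that is in general suboptimal [9]. A broad class of purely local voltage controllers cannot even guarantee feasibility [10].

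Several ingredients of our scheme are known. Small auxiliary AC signals with drooped frequencies have been used for sharing and frequency restoration [11], [12]. Computing sensitivities with an adjoint circuit is classical [13], and reciprocal media have been used to backpropagate errors physically [14], [15]. Closest in spirit is frequency propagation [16], in which a resistive network carries an activation and an error signal at different frequencies. There the gradient is obtained quasi-statically and in the limit of a small error signal. We also use dual ascent and the classical relation between stored energy and group delay [17]. To our knowledge, the use of the negative sequence as an exact carrier of multipliers, the network-independent global guarantee and the converse have not been published.

*Paper contributions:* For the balanced linear networks of Assumption 1, with a common clock and unsaturated modulators, we prove the following.

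1. A local controller converges globally to the exact optimum of any strictly feasible, separable, strongly convex problem in the inverter terminal phasors. Its gain bound does not depend on the size, topology, line impedances or loading of the network (Theorem 2).
2. For smooth coercive costs, which may be nonconvex, a companion controller converges to the set of stationary points (Theorem 3).
3. Without communication, the largest inverter loading can be brought arbitrarily close to the least value compatible with strictly feasible convex limits (Proposition 1). With neighbour communication, the sharing relation of [1] is reached globally whenever it is compatible with such limits (Proposition 2).
4. Among steady states with finitely many frequencies, at points where the cost has a nonzero gradient, our negative-sequence signal is necessary up to one complex factor. This holds even for centralized controllers, provided they have no network model (Theorem 4).

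*Paper outline:* Section II gives the model and Section III the controllers. Section IV treats power sharing, Section V the converse and Section VI implementation. The longer proofs are in the appendices.

*Notation:* Let $\mathbf j=\sqrt{-1}$. A three-wire signal is represented by its complex space vector in the stationary frame. Positive- and negative-sequence signals are multiples of $e^{\mathbf j\omega_0t}$ and $e^{-\mathbf j\omega_0t}$, respectively. We write $|\cdot|$ for the Euclidean and induced norms and $\mathsf H$ for the conjugate transpose. Gradients and convexity refer to the real inner product $\langle p,q\rangle=\operatorname{Re}p^{\mathsf H}q$. The norm of $L^2(0,t)$ is $\|\cdot\|_t$. A function is coercive if it tends to $+\infty$ at infinity.

## II. MODELS AND PRELIMINARIES

### A. Network and inverter model

There are $n$ inverters. Inverter $k$ applies an averaged bridge voltage $u_k$ to an $LCL$ filter connected to its own bus. Its bridge current is $i_k$, its capacitor voltage is $v_{o,k}$ and its output current is $i_{o,k}$. Lines and loads are attached to buses, and there may be any number of buses without inverters.

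Let $\iota$ collect all inductor currents and $\nu$ all capacitor voltages, including those of the filters. Then

$$
L\dot\iota=-R\iota+B^\top\nu+Eu,\qquad C\dot\nu=-G\nu-B\iota-he^{\mathbf j\omega_0t},\qquad i=E^\top\iota. \tag{1}
$$

Here $E$ selects the bridge branches, and $h$ describes balanced constant-current loads or sources at the buses. The matrix $B$ is the incidence matrix. Its entries between buses and non-filter branches may be arbitrary real numbers, which allows ideal transformers.

**Assumption 1.** The matrices $L,R,C,G$ are diagonal with positive diagonal entries, and $C_{ll}<\tau G_{ll}$ at every node $l$, for a known constant $\tau$.

We take $u$ as the control input and assume that all inverters know the phase $\omega_0t$. In the DC-link model of [1], $u_k$ is obtained with the modulation signal $2u_k/v_{dc,k}$, provided this does not saturate. Feeding the current drawn by the bridge forward to the controllable DC source decouples the DC voltage from (1).

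### B. Wave variables

Each inverter chooses a virtual resistance $r_k>0$ and uses a new input $a_k$ and output $b_k$, defined by

$$
u_k=2\sqrt{r_k}\,a_k-r_ki_k,\qquad b_k=a_k-\sqrt{r_k}\,i_k. \tag{2}
$$

Put $x=(\iota,\nu)$, $M=\operatorname{blkdiag}(L,C)$, $R_0=\operatorname{blkdiag}(R,G)$ and

$$
J=\begin{bmatrix}0&-B^\top\\B&0\end{bmatrix},\qquad N=\begin{bmatrix}E\operatorname{diag}(\sqrt{r_k})\\0\end{bmatrix}.
$$

Then

$$
M\dot x=-(R_0+NN^\top+J)x+2Na-(0,h)e^{\mathbf j\omega_0t},\qquad b=a-N^\top x. \tag{3}
$$

The transfer matrix from $a$ to $b$ is

$$
S(s)=\mathbf I-2N^\top Z(s)^{-1}N,\qquad Z(s)=sM+R_0+NN^\top+J.
$$

We write $S_0=S(\mathbf j\omega_0)$, $X_\pm=2Z(\pm\mathbf j\omega_0)^{-1}N$, $x_h=-Z(\mathbf j\omega_0)^{-1}(0,h)$ and $d=-N^\top x_h$.

### C. Passivity and reciprocity

**Theorem 1 (Uniform network properties).** *Under Assumption 1, system (3) is exponentially stable. For all $\omega\in\mathbb R$ and $\sigma=\pm1$,*

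$$
|S(\mathbf j\omega)|\le1,\qquad S(-\mathbf j\omega)=S(\mathbf j\omega)^{\mathsf H}, \tag{4}
$$

$$
|S(\mathbf j\omega)-S(\mathbf j\sigma\omega_0)|\le\Big(\tau+\frac3{\omega_0}\Big)|\omega-\sigma\omega_0|. \tag{5}
$$

The proof is in Appendix A. Properties (4) are the classical statements of passivity and reciprocity. Estimate (5) is what makes the gains independent of the network. It holds however weakly the inductors are damped.

### D. Control objective

A positive-sequence operating point is a pair $z=(z_a,z_b)$ of phasors of $a$ and $b$. The local pair $z_k=(z_{a,k},z_{b,k})$ determines the phasors of $u_k,i_k,v_{o,k},i_{o,k}$ linearly, through (2) and the local filter parameters. Costs and limits on these quantities are therefore functions of $z_k$. The objective is to solve

$$
\min_z\ c(z)\quad\text{subject to}\quad z_b=S_0z_a+d, \tag{6}
$$

where no inverter knows $S_0$ or $d$. A point satisfying the constraint is called *feasible*.

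**Assumption 2.** The cost is $c(z)=\sum_kc_k(z_k)$, where each $c_k:\mathbb C^2\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and $c_k-\frac12|\cdot|^2$ is convex. Some feasible point lies in the interior of $\{c<\infty\}$.

The modulus of convexity is normalized by a common scaling of the costs. Hard limits are imposed by setting $c_k=+\infty$ outside a convex set such as

$$
\mathcal Z_k=\{z_k:\ |i_k|\le\bar I_k,\ \ |v_{o,k}|\le V_{\max},\ \ \operatorname{Re}v_{o,k}\ge V_{\min}\}. \tag{7}
$$

The last inequality is a convex restriction of $|v_{o,k}|\ge V_{\min}$.

Under Assumption 2, problem (6) has a unique solution $z^\star$. Its set of Lagrange multipliers is

$$
\mathcal Y=\{y\in\mathbb C^n:\ (-S_0^{\mathsf H}y,\ y)\in\partial c(z^\star)\}.
$$

## III. PROPOSED CONTROL SCHEMES

### A. Generation and measurement of the two sequences

Choose $\epsilon\in(0,1]$, an integer $m$ and a gain $\gamma$ such that

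$$
m\ge2+\log_2\frac1\epsilon,\qquad0<\gamma\le\frac1{12T},\qquad T:=\tau+\frac{3+\pi m}{\omega_0}. \tag{8}
$$

Let $F$ be the cascade of $m$ causal moving averages, each over the half period $\pi/\omega_0$. Inverter $k$ has two complex variables $\alpha_k,y_k$. It applies and measures

$$
a_k=e^{\mathbf j\omega_0t}F\alpha_k+\epsilon e^{-\mathbf j\omega_0t}Fy_k,\qquad
\beta_k=F[e^{-\mathbf j\omega_0t}b_k],\qquad
\eta_k=\epsilon^{-1}F[e^{\mathbf j\omega_0t}b_k]. \tag{9}
$$

The filter removes the frequencies $\pm2\omega_0$. For constant $\alpha$ and $y$, the steady-state measurements are therefore

$$
\beta=S_0\alpha+d,\qquad\eta=S_0^{\mathsf H}y.
$$

Both identities are exact for every $\epsilon$.

### B. Convex costs with hard limits

The controller at inverter $k$ is

$$
(\alpha_k,\beta_k^r)=\arg\min_{z_k}\big\{c_k(z_k)+\langle\eta_k,z_{a,k}\rangle-\langle y_k,z_{b,k}\rangle\big\},\qquad
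\dot y_k=\gamma(\beta_k-\beta_k^r). \tag{10}
$$

The inverter reads its negative-sequence quantities as prices and selects its preferred operating point at those prices. It then integrates the difference between the measured and preferred points into its negative-sequence source.

An initial condition consists of $x(0)$, the integrator states and arbitrary bounded measurable histories of the filter inputs.

**Theorem 2 (Global convergence to the optimum).** *Let Assumptions 1 and 2 and condition (8) hold. For every initial condition, system (3), (9), (10) has a unique solution. It is bounded on $[0,\infty)$ and has the following properties.*

*(i) $(\alpha,\beta)\to z^\star$ and $\operatorname{dist}(y,\mathcal Y)\to0$. The set $\mathcal Y$ is nonempty and compact.*

*(ii) The circuit state satisfies*

$$
x(t)-\big(X_+\alpha(t)+x_h\big)e^{\mathbf j\omega_0t}-\epsilon X_-y(t)e^{-\mathbf j\omega_0t}\to0. \tag{11}
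$$

*(iii) Suppose in addition that $c$ is finite with an $\ell$-Lipschitz gradient and that $L_{ll}<\tau R_{ll}$ for every branch. Then the errors in (i) and (ii) are $O(e^{-\kappa t})$, where $\kappa>0$ depends only on $\omega_0,\tau,\epsilon,m,\gamma,\ell$.*

The proof is in Appendices B and C.

**Remark 1 (Plug-and-play operation).** The network enters (8) only through $\tau$, and Assumption 1 is checked node by node. After any change that preserves Assumptions 1 and 2, the same controllers converge to the new optimum. Under (iii), the exponential rate does not deteriorate as the network grows.

**Remark 2 (Size of the unbalance).** The set $\mathcal Y$ does not depend on $\epsilon$. On a given network the limiting unbalance is thus $O(\epsilon)$, while the positive-sequence operating point has no error. If $c_k$ is differentiable at $z_k^\star$, the negative-sequence amplitude of $(a_k,b_k)$ tends in norm to $\epsilon|\nabla c_k(z_k^\star)|$. The gain allowed by (8) decreases only like $1/\log(1/\epsilon)$.

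### C. Smooth nonconvex costs

Costs on the active power $\operatorname{Re}(v_{o,k}\overline{i_{o,k}})$ are generally nonconvex in $z_k$. They can be treated by exchanging the roles of the two sequences. Replace (10) by

$$
y=\nabla_bc(\alpha,\beta),\qquad\dot\alpha=-\gamma\big(\nabla_ac(\alpha,\beta)+\eta\big). \tag{12}
$$

This controller is local whenever $c$ is separable. A feasible point $z$ is called *stationary* if

$$
\nabla_ac(z)+S_0^{\mathsf H}\nabla_bc(z)=0. \tag{13}
$$

**Theorem 3 (Nonconvex costs).** *Let Assumption 1 and (8) hold, and let $c:\mathbb C^{2n}\to\mathbb R$ be coercive with a $1$-Lipschitz gradient. For every initial condition, system (3), (9), (12) has a unique solution, and it is bounded. The pair $(\alpha,\beta)$ approaches the set of stationary points, $\dot\alpha\to0$, and (11) holds.*

The proof is in Appendix C. Twice continuously differentiable local costs meet these hypotheses after modification outside a bounded operating region and a common scaling.

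## IV. POWER SHARING

A main purpose of sharing is to prevent any inverter from being loaded more than necessary. Let $\mathcal Z_k$ be compact convex sets, for example (7). Let $q_k:\mathbb C^2\to[0,\infty)$ be convex measures of loading, for example $|i_k|/\bar I_k$. The best value available to a central operator who knows the network is

$$
q^\circ=\min\Big\{\max_kq_k(z_k):\ z\text{ feasible},\ z_k\in\mathcal Z_k\text{ for all }k\Big\}.
$$

**Proposition 1 (Sharing without communication).** *Let Assumption 1 and (8) hold, and suppose that a feasible point lies in the interior of $\prod_k\mathcal Z_k$. Choose $\mu>0$ and $\Lambda\ge\frac12\max_k\max_{\mathcal Z_k}|z_k|^2$. Set $c_k=\frac12|z_k|^2+\Lambda e^{\mu q_k(z_k)}$ on $\mathcal Z_k$ and $c_k=+\infty$ elsewhere. Then, under (9), (10), the operating point converges from every initial condition to a point $z^\star\in\prod_k\mathcal Z_k$ with*

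$$
\max_kq_k(z_k^\star)\le q^\circ+\frac{\ln(2n)}\mu.
$$

*Proof.* Theorem 2 applies. If $z^\circ$ attains $q^\circ$, then for every $k$,

$$
\Lambda e^{\mu q_k(z_k^\star)}\le c(z^\star)\le c(z^\circ)\le2n\Lambda e^{\mu q^\circ}.\qquad\blacksquare
$$

**Remark 3.** Condition (8) does not involve $\mu$. The multipliers can grow exponentially with $\mu$, however, so greater accuracy at a fixed unbalance requires a smaller $\epsilon$.

The sharing relation of [1] requires the numbers $s_k=k_{p,k}\operatorname{Re}i_{o,k}$ to be equal. Here the $k_{p,k}$ are given weights, and $s_k$ is a real-linear functional of $z_k$. This objective is not separable, and for it we use a communication graph, as in [1].

**Proposition 2 (Exact current sharing).** *Let Assumption 1 and (8) hold. Let $\mathcal L$ be the Laplacian of a connected undirected graph with weighted degrees at most $D$, and let each functional $s_k$ have norm at most $\bar s$. Suppose that some feasible point of $\prod_k\mathcal Z_k$ has $s_1=\dots=s_n$. Use (9), (12) with*

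$$
c(z)=\frac{\sum_k\operatorname{dist}(z_k,\mathcal Z_k)^2+s^\top\mathcal Ls}{2(1+2D\bar s^2)}.
$$

*Then $(\alpha,\beta)$ approaches the set of such points from every initial condition, and $y\to0$.*

*Proof.* The cost is convex and coercive, and its gradient is $1$-Lipschitz because $|\mathcal L|\le2D$. Its minimum over feasible points is zero. The stationary points are therefore the feasible zeros of $c$, and $\nabla c=0$ at these points. Apply Theorem 3. $\blacksquare$

Only the scalars $s_k$ are exchanged, and no linearization or quasi-static reduction is involved.

## V. NECESSITY OF THE NEGATIVE-SEQUENCE SIGNAL

One might hope to avoid the unbalance by probing at other frequencies or by using communication. We now show that, in a steady state with finitely many frequencies, neither can replace it.

Consider terminal signals

$$
(a(t),b(t))=\sum_{\omega\in\Omega}(a^\omega,b^\omega)e^{\mathbf j\omega t}, \tag{14}
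$$

where $\Omega\subset\mathbb R$ is finite and contains $\pm\omega_0$. Some amplitudes may be zero. Fix the inverter filters, the $r_k$ and $\tau$. A network (1) satisfying Assumption 1 is *consistent* with (14) if (3) has a solution with these terminal signals.

**Theorem 4 (Converse).** *Suppose that at least one network is consistent with (14). Let $c$ be differentiable at $z=(a^{\omega_0},b^{\omega_0})$, with gradient $(\lambda_a,\lambda_b)\ne0$. Then $z$ is stationary for (6) on every consistent network if and only if*

$$
(a^{-\omega_0},b^{-\omega_0})=\chi\,(\lambda_b,-\lambda_a)\qquad\text{for some }\chi\in\mathbb C\setminus\{0\}. \tag{15}
$$

The proof is in Appendix D.

**Remark 4 (Consequence for arbitrary controllers).** The signals (14) determine all voltages and currents of the filters. Consider a deterministic controller, possibly nonlinear and centralized, whose only information about the lines and loads comes from these measurements. If it sustains (14) on one consistent network, it sustains (14) on all of them, from suitable initial conditions. Suppose that all its steady states are optimal on every network satisfying Assumption 1. Then each steady state of the form (14) with a nonzero cost gradient must satisfy (15). Controllers (10) and (12) realize (15) with $\chi=\epsilon$.

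**Remark 5.** The proof uses the whole class (1), including buses without inverters, ideal transformers and constant-current loads. The theorem does not exclude approximate optimality by other means, or identification of a network whose order is known.

## VI. IMPLEMENTATION AND SCOPE

In the test system of [1], the largest capacitor time constant is $50\,\mu\mathrm F/3\,\mathrm{mS}$, so we may take $\tau=17$ ms. At 50 Hz, the choice $\epsilon=1/64$ and $m=8$ gives $T\approx107$ ms, and (8) permits $\gamma=0.78\ \mathrm s^{-1}$. These values remain valid for every network built from such components. If $c_k$ is half the squared distance to a nominal point, restricted to $\mathcal Z_k$, the minimization in (10) is a projection in four real dimensions. We report no simulations.

A constant negative-sequence current source adds a term $d^-e^{-\mathbf j\omega_0t}$ to $b$. It adds $d^-/\epsilon$ to $\eta$ and nothing to $\beta$, which is equivalent to adding $\langle d^-/\epsilon,z_a\rangle$ to the cost. Under (10) the operating point therefore still converges and satisfies the limits. By strong convexity, it moves by at most $|d^-|/\epsilon$. Background unbalance thus limits how small $\epsilon$ can usefully be.

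The limits in Theorem 2 concern the positive-sequence steady state and are not bounds on transient currents. Clock errors, unbalanced impedances, constant-power loads and rotating machines lie outside the model.

## VII. CONCLUSION

On balanced linear networks with a common clock, passivity and reciprocity allow inverters to solve strictly feasible, separable, strongly convex operating-point problems exactly. They need neither a data link nor a model of the lines and loads, and one explicit gain bound serves all networks with bounded capacitor time constants. Among steady states with finitely many frequencies and a nonzero cost gradient, the negative-sequence signal used for this purpose is also necessary. Extensions to nonreciprocal loads and transient current limits remain open.

## APPENDIX A: PROOF OF THEOREM 1

Exponential stability follows from the energy $x^{\mathsf H}Mx$, since $R_0>0$ and $J$ is real and skew-symmetric.

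Let $\Sigma=\operatorname{blkdiag}(\mathbf I,-\mathbf I)$. Then $Z^\top=\Sigma Z\Sigma$ and $\Sigma N=N$, so $S=S^\top$. Since $S$ has real coefficients, the second part of (4) follows.

Let $x=2Z(s)^{-1}Na$ and $b=S(s)a$, so that $N^\top x=a-b$. The real part of $x^{\mathsf H}Zx=2(a-b)^{\mathsf H}a$ gives

$$
x^{\mathsf H}\big((\operatorname{Re}s)M+R_0\big)x=|a|^2-|b|^2. \tag{16}
$$

For $s=\mathbf j\omega$ this proves $|S|\le1$. It also gives $\nu^{\mathsf H}C\nu\le\tau\nu^{\mathsf H}G\nu\le\tau|a|^2$.

The matrix $\Sigma(R_0+NN^\top+J)$ is real and symmetric. The imaginary part of $x^{\mathsf H}\Sigma Zx=2(a-b)^{\mathsf H}a$ is therefore

$$
\omega(\iota^{\mathsf H}L\iota-\nu^{\mathsf H}C\nu)=-2\operatorname{Im}b^{\mathsf H}a.
$$

Hence $x^{\mathsf H}Mx\le2(\tau+1/|\omega|)|a|^2$ for $\omega\ne0$.

We have $S'=2N^\top Z^{-1}MZ^{-1}N$. If $\tilde x$ is the response to a second input $\tilde a$, then $\tilde a^\top S'a=\frac12(\Sigma\tilde x)^\top Mx$. The Cauchy–Schwarz inequality yields

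$$
|S'(\mathbf j\omega)|\le\tau+1/|\omega|.
$$

If $\sigma\omega\ge\omega_0/3$, integration gives (5). Otherwise $|\omega-\sigma\omega_0|\ge2\omega_0/3$, and (5) follows from $|S|\le1$. $\blacksquare$

## APPENDIX B: A CONVERGENCE LEMMA

Both controllers are instances of one feedback loop. Let $\sigma=\pm1$, and let $\epsilon_1,\epsilon_2$ be real with $\{|\epsilon_1|,|\epsilon_2|\}=\{1,\epsilon\}$. Let $\phi:\mathbb C^n\times\mathbb C^n\to\mathbb R$ have a $1$-Lipschitz gradient. Consider (3) with

$$
\begin{aligned}
a&=\epsilon_1e^{\mathbf j\sigma\omega_0t}Fp+\epsilon_2e^{-\mathbf j\sigma\omega_0t}Fw,\\
\hat p&=\epsilon_1^{-1}F[e^{-\mathbf j\sigma\omega_0t}b],\qquad\hat w=\epsilon_2^{-1}F[e^{\mathbf j\sigma\omega_0t}b],\\
w&=\nabla_2\phi(p,\hat p),\qquad\dot p=-\gamma\big(\nabla_1\phi(p,\hat p)+\hat w\big).
\end{aligned}\tag{17}
$$

Put $S_\sigma=S(\mathbf j\sigma\omega_0)$. Let $(d_1,d_2)=(d/\epsilon_1,0)$ if $\sigma=1$, and $(d_1,d_2)=(0,d/\epsilon_2)$ if $\sigma=-1$. Define

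$$
\Phi(p)=\phi(p,S_\sigma p+d_1)+\langle d_2,p\rangle,\qquad e_1=\hat p-S_\sigma p-d_1,\qquad e_2=\hat w-S_\sigma^{\mathsf H}w-d_2.
$$

**Lemma 1.** *Let Assumption 1 and (8) hold, and let $\Phi$ be coercive. Then (3), (17) has a unique solution for every initial condition, and it is bounded. The signals $e_1,e_2,\nabla\Phi(p),\dot p$ and*

$$
\tilde x=x-x_he^{\mathbf j\omega_0t}-\epsilon_1e^{\mathbf j\sigma\omega_0t}X_\sigma p-\epsilon_2e^{-\mathbf j\sigma\omega_0t}X_{-\sigma}w
$$

*tend to zero.*

*Proof.* **Step 1: existence.** The filter $F$ is convolution with a bounded nonnegative kernel of integral one, supported on $[0,t_F]$ with $t_F=m\pi/\omega_0$. After substituting for $w$ and $b$, the equations for $(x,p,a,\hat p,\hat w)$ form a Volterra system with bounded kernels and globally Lipschitz nonlinearities. Picard iteration gives a unique continuous solution on $[0,\infty)$. A moving average of a locally bounded function is locally Lipschitz. Hence $p,\hat p,\hat w,w$ are locally Lipschitz, and all the norms $\|\cdot\|_t$ below are finite.

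**Step 2: decomposition of the errors.** Extend $p$ and $w$ to $t<0$ by the constants $p(0)$ and $w(0)$. Let $b_e$ be the corresponding network output, with the circuit in sinusoidal steady state for $t<0$. The actual and extended inputs agree for $t\ge t_F$, so $b-b_e$ decays exponentially. Therefore

$$
\delta:=\epsilon^{-1}\|b-b_e\|_{L^2(-t_F,\infty)}<\infty.
$$

Define the transfer matrices

$$
P(s)=F(s)^2S(s+\mathbf j\sigma\omega_0),\qquad Q(s)=F(s)F(s-2\mathbf j\sigma\omega_0)S(s-\mathbf j\sigma\omega_0).
$$

They satisfy $P(0)=S_\sigma$ and $Q(0)=0$. Substitution in (17) gives

$$
\begin{aligned}
e_1&=\Big[\frac{P(s)-P(0)}s\Big]\dot p+\frac{\epsilon_2}{\epsilon_1}e^{-2\mathbf j\sigma\omega_0t}\Big[\frac{Q(s)}s\Big]\dot w+\psi,\\
\dot{\hat p}&=[P(s)]\dot p+\frac{\epsilon_2}{\epsilon_1}e^{-2\mathbf j\sigma\omega_0t}\Big[\frac{(s-2\mathbf j\sigma\omega_0)Q(s)}s\Big]\dot w+\dot\psi.
\end{aligned}\tag{18}
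$$

The brackets denote stable causal operators acting on signals that vanish for $t<0$, and $\psi=\epsilon_1^{-1}F[e^{-\mathbf j\sigma\omega_0t}(b-b_e)]$. The same formulas hold for $e_2$ and $\dot{\hat w}$ after the exchanges $p\leftrightarrow w$, $\epsilon_1\leftrightarrow\epsilon_2$ and $\sigma\leftrightarrow-\sigma$. This uses the identity $S_{-\sigma}=S_\sigma^{\mathsf H}$.

**Step 3: operator gains.** With $\xi=\pi\omega/(2\omega_0)$, we have $|F(\mathbf j\omega)|=|\sin\xi/\xi|^m$. Thus $|F|\le1$ and $|\omega F|\le\omega_0$, so $\|\psi\|_t\le\delta$ and $\|\dot\psi\|_t\le\omega_0\delta$.

The kernel of $F^2$ has mean $t_F$, which gives $|F(\mathbf j\omega)^2-1|\le t_F|\omega|$. By Theorem 1,

$$
|P(\mathbf j\omega)|\le1,\qquad|P(\mathbf j\omega)-P(0)|\le T|\omega|. \tag{19}
$$

To bound $Q$ we use the inequality $|\sin\xi|\le\frac12|\xi||\xi-\pi|$. On $[0,\pi]$ it holds because $\frac12\xi(\pi-\xi)-\sin\xi$ is concave and vanishes at both ends. Outside this interval, one of the factors $|\xi|,|\xi-\pi|$ is at least $\pi$ and the other is at least $|\sin\xi|$. It follows that

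$$
\theta:=\frac{\sin^2\xi}{|\xi||\xi-\sigma\pi|}\le\tfrac12\min\{1,|\xi|\},\qquad\theta\,\frac{|\xi-\sigma\pi|}{|\xi|}\le1.
$$

Now $|Q(\mathbf j\omega)|\le\theta^m\le\epsilon\theta/2$ by (8), and $|\epsilon_2/\epsilon_1|\le1/\epsilon$. Hence

$$
\Big|\frac{\epsilon_2}{\epsilon_1}\Big|\frac{|Q(\mathbf j\omega)|}{|\omega|}\le\frac1{2\omega_0},\qquad
\Big|\frac{\epsilon_2}{\epsilon_1}\Big|\frac{|\omega-2\sigma\omega_0|\,|Q(\mathbf j\omega)|}{|\omega|}\le\frac12. \tag{20}
$$

Plancherel's theorem and causality turn (18)–(20) into

$$
\begin{aligned}
\|e_1\|_t&\le T\|\dot p\|_t+\tfrac1{2\omega_0}\|\dot w\|_t+\delta,&\qquad\|\dot{\hat p}\|_t&\le\|\dot p\|_t+\tfrac12\|\dot w\|_t+\omega_0\delta,\\
\|e_2\|_t&\le T\|\dot w\|_t+\tfrac1{2\omega_0}\|\dot p\|_t+\delta,&\|\dot{\hat w}\|_t&\le\|\dot w\|_t+\tfrac12\|\dot p\|_t+\omega_0\delta.
\end{aligned}\tag{21}
$$

The Lipschitz property of $\nabla\phi$ gives $|\dot w|\le|\dot p|+|\dot{\hat p}|$ almost everywhere. Consequently

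$$
\|\dot w\|_t\le4\|\dot p\|_t+2\omega_0\delta. \tag{22}
$$

**Step 4: descent.** Put $e=\dot p/\gamma+\nabla\Phi(p)$. By (17),

$$
e=-\begin{bmatrix}\mathbf I&S_\sigma^{\mathsf H}\end{bmatrix}\big(\nabla\phi(p,\hat p)-\nabla\phi(p,\hat p-e_1)\big)-e_2,
$$

so $|e|\le\sqrt2|e_1|+|e_2|$. Since $m\ge2$, we have $\omega_0T>9$. Equations (21) and (22) give

$$
\begin{aligned}
\|e\|_t&\le\Big[\sqrt2\Big(T+\frac2{\omega_0}\Big)+4T+\frac1{2\omega_0}\Big]\|\dot p\|_t+(2\sqrt2+1+2\omega_0T)\delta\\
&\le6T\|\dot p\|_t+3\omega_0T\delta.
\end{aligned}\tag{23}
$$

Integrate $\frac d{dt}\Phi(p)=\langle e,\dot p\rangle-|\dot p|^2/\gamma$. Using $6T\le1/(2\gamma)$ and Young's inequality, we obtain

$$
\Phi(p(t))+\frac1{4\gamma}\|\dot p\|_t^2\le\Phi(p(0))+9\gamma(\omega_0T\delta)^2. \tag{24}
$$

**Step 5: convergence.** By (24) and coercivity, $p$ is bounded and $\dot p\in L^2(0,\infty)$. By (21)–(23), the signals $\dot w,\dot{\hat p},\dot{\hat w},e_1,e_2,e$ and $\nabla\Phi(p)$ also belong to $L^2$.

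Since $\nabla\Phi$ is Lipschitz, the derivatives of $e_1,e_2$ and $\nabla\Phi(p)$ belong to $L^2$ as well. These three signals therefore tend to zero, and so do $e$ and $\dot p$. It follows in turn that $\hat p,w,a$ and $x$ are bounded.

Finally, $\tilde x$ satisfies the homogeneous part of (3), forced by bounded linear combinations of $\dot p,\dot w,Fp-p$ and $Fw-w$. For $t\ge t_F$ we have $|Fp-p|(t)\le\int_{t-t_F}^t|\dot p|$, and likewise for $w$. The forcing is thus in $L^2$, and $\tilde x\to0$. $\blacksquare$

## APPENDIX C: PROOFS OF THEOREMS 2 AND 3

*Proof of Theorem 2.* Let $c^*(\lambda)=\sup_z\{\langle\lambda,z\rangle-c(z)\}$. We use two standard facts [18].

- If $c$ is proper, lower semicontinuous and $1$-strongly convex, then $c^*$ is finite and has a $1$-Lipschitz gradient. This gradient is the unique maximizer in the definition of $c^*$.
- If $c$ is convex with an $\ell$-Lipschitz gradient, then $c^*$ is $1/\ell$-strongly convex.

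Equations (9), (10) are (17) with

$$
\sigma=-1,\quad\epsilon_1=\epsilon,\quad\epsilon_2=-1,\quad(p,\hat p,w,\hat w)=(y,\eta,-\alpha,-\beta),\quad\phi(y,\eta)=c^*(-\eta,y).
$$

With $\lambda(y)=(-S_0^{\mathsf H}y,y)$, we have $\Phi(y)=c^*(\lambda(y))-\langle d,y\rangle$.

For every feasible $z$, $\langle\lambda(y),z\rangle=\langle y,d\rangle$. By Assumption 2, $c$ is bounded above by a constant $\bar c$ on a ball of some radius $\varrho>0$ about a feasible point. Taking the supremum over this ball gives $\Phi(y)\ge\varrho|y|-\bar c$. Thus $\Phi$ is coercive and Lemma 1 applies. This proves boundedness and (ii).

Let $z(y)=\nabla c^*(\lambda(y))$. Then $\nabla\Phi(y)=z_b(y)-S_0z_a(y)-d$. If this vanishes, $z(y)$ is feasible and minimizes $c-\langle\lambda(y),\cdot\rangle$. The linear term is constant on feasible points, so $z(y)=z^\star$ and $y\in\mathcal Y$. Conversely, $y\in\mathcal Y$ implies $z(y)=z^\star$ and $\nabla\Phi(y)=0$.

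Hence $\mathcal Y$ is the set of minimizers of the convex coercive function $\Phi$, and it is nonempty and compact. Since $y$ is bounded and $\nabla\Phi(y)\to0$, we have $\operatorname{dist}(y,\mathcal Y)\to0$ and $z(y)\to z^\star$. Also $|(\alpha,\beta^r)-z(y)|\le|e_1|\to0$ and $\beta-\beta^r=\dot y/\gamma\to0$. This proves (i).

For (iii), the additional hypothesis gives $R_0-M/\tau>0$. By (16), $S$ is analytic and contractive on $\operatorname{Re}s\ge-1/\tau$, and the free circuit response decays faster than $e^{-t/\tau}$. The transfer matrices in (18) are analytic and bounded on this half-plane. On its boundary, their bounds depend only on $\omega_0,\tau,m$.

By Hadamard's three-lines theorem, the bounds (19), (20) hold on $\operatorname{Re}s=-\kappa$ up to a factor that tends to one as $\kappa\downarrow0$, uniformly over the networks. Repeat (21)–(23) with the norm $\|f\|=\|e^{\kappa\,\cdot}f\|_t$. For a sufficiently small network-independent $\kappa<1/\tau$,

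$$
\|\dot w\|\le5\|\dot p\|+K,\qquad\|e\|\le7T\|\dot p\|+K,
$$

with $K$ independent of $t$.

Since $|\lambda(y)|\ge|y|$, the function $\Phi$ is $1/\ell$-strongly convex. Thus $V=\Phi(p)-\min\Phi\le\frac\ell2|\nabla\Phi(p)|^2$. Integrating the derivative of $e^{2\kappa t}V$ gives

$$
e^{2\kappa t}V(t)-V(0)\le\kappa\ell\Big(\frac2\gamma\|\dot p\|+K\Big)^2-\frac5{12\gamma}\|\dot p\|^2+K\|\dot p\|.
$$

If also $\kappa\le\gamma/(12\ell)$, the coefficient of $\|\dot p\|^2$ is negative. Then $\|\dot p\|$ and $e^{2\kappa t}V(t)$ are bounded in $t$, and strong convexity gives $\operatorname{dist}(y,\mathcal Y)=O(e^{-\kappa t})$. Step 5 of Lemma 1, applied to the weighted signals, shows that $e_1,e_2,\dot p$ and $\tilde x$ are $O(e^{-\kappa t})$. The estimates used for (i) now give (iii). $\blacksquare$

*Proof of Theorem 3.* Equations (9), (12) are (17) with

$$
\sigma=1,\quad\epsilon_1=1,\quad\epsilon_2=\epsilon,\quad(p,\hat p,w,\hat w)=(\alpha,\beta,y,\eta),\quad\phi=c.
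$$

The function $\Phi(\alpha)=c(\alpha,S_0\alpha+d)$ is coercive, and $\nabla\Phi=0$ is condition (13). All the assertions follow from Lemma 1. $\blacksquare$

## APPENDIX D: PROOF OF THEOREM 4

Let $v$ collect the voltages of the $n$ inverter buses. With the filters removed, the nodal admittance matrix has positive definite Hermitian part on the imaginary axis. The other buses can therefore be eliminated. This gives $i_o=Y(\mathbf j\omega)v$ at each frequency, with an additional source term at $\omega_0$. The matrix $Y$ is symmetric and $Y(-\mathbf j\omega)=\overline{Y(\mathbf j\omega)}$.

We first show that finitely many values of $Y$ can be varied independently.

**Lemma 2.** *Let a network satisfy Assumption 1, and let $0\le\omega_1<\dots<\omega_r$. Let $\Delta_1,\dots,\Delta_r$ be complex symmetric $n\times n$ matrices, with $\Delta_l$ real if $\omega_l=0$. For some $\vartheta>0$ there is a network satisfying Assumption 1, with the same filters, whose reduced admittance at $\mathbf j\omega_l$ is $Y(\mathbf j\omega_l)+\vartheta\Delta_l$ for every $l$.*

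*Proof.* Consider three modifications, where $g\in\mathbb R^n$ and $R,L,G,C$ now denote positive scalars.

(a) Reduce the conductance of every inverter bus by the same amount. This adds a positive multiple of $-\mathbf I$ to $Y$.

(b) Add a branch with incidence vector $g$ on the inverter buses. This adds $gg^\top/(R+sL)$.

(c) Add such a branch ending at a new bus with $C<\tau G$. This adds $gg^\top/\big(R+sL+(G+sC)^{-1}\big)$.

Evaluate these matrices at $\mathbf j\omega_1,\dots,\mathbf j\omega_r$, and let $\mathcal K$ be the convex cone that they generate in the real vector space of tuples $(\Delta_l)$. Modifications (b) and (c) can be scaled by any positive factor. Modification (a) is admissible when small, because the inequality in Assumption 1 is strict. Hence a small positive multiple of each element of $\mathcal K$ is realizable. It suffices to show that $\mathcal K$ is the whole space.

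Otherwise, some nonzero functional $\Gamma(\Delta)=\operatorname{Re}\sum_l\operatorname{tr}(W_l\Delta_l)$ is nonnegative on $\mathcal K$. Here the $W_l$ are symmetric, and real if $\omega_l=0$. For a unit vector $g$ and a scalar function $f$, put

$$
\Gamma_g(f)=\operatorname{Re}\sum_l(g^\top W_lg)\,f(\mathbf j\omega_l).
$$

Letting $L\to0$ in (b) gives $\Gamma_g(1)\ge0$. The sum of these numbers over an orthonormal basis is $\Gamma(\mathbf I)$, which is nonpositive by (a). Therefore $\Gamma_g(1)=0$ for every unit vector $g$.

By (b), $\Gamma_g(1/(s+\rho))\ge0$ for all $\rho>0$. In (c), take $R=1$, $G=2C/\tau$ and $L\to0$. The scalar admittance tends to

$$
1-\frac{1/C}{s+\rho},\qquad\rho=\frac2\tau+\frac1C.
$$

This gives the opposite inequality, so $\Gamma_g(1/(s+\rho))=0$ for all $\rho>2/\tau$. With $w_l=g^\top W_lg$, the rational function

$$
\sum_l\Big(\frac{w_l}{\rho+\mathbf j\omega_l}+\frac{\overline{w_l}}{\rho-\mathbf j\omega_l}\Big)
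$$

therefore vanishes identically. Its residues give $w_l=0$. As $g$ is arbitrary and $W_l$ is symmetric, every $W_l$ is zero, which is a contradiction. $\blacksquare$

We now prove Theorem 4. If (15) holds, every consistent network satisfies $-\chi\lambda_a=\chi S_0^{\mathsf H}\lambda_b$ by (4). This is (13).

For the other direction, fix a consistent network. At each frequency, (2) and the filter equations define an invertible complex-linear map $(a,b)\mapsto(v,i_o)$ that does not depend on the rest of the network. Under this map, $b=S(\mathbf j\omega)a$ is equivalent to $i_o=Y(\mathbf j\omega)v$.

Let $(v^\lambda,i^\lambda)$ and $(v^-,i^-)$ be the images, at frequency $-\omega_0$, of $(\lambda_b,-\lambda_a)$ and $(a^{-\omega_0},b^{-\omega_0})$. Stationarity and consistency give

$$
i^\lambda=Y(-\mathbf j\omega_0)v^\lambda,\qquad i^-=Y(-\mathbf j\omega_0)v^-. \tag{25}
$$

In particular $v^\lambda\ne0$, because $(\lambda_a,\lambda_b)\ne0$.

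Suppose that $v^\lambda$ is not a complex multiple of $v^-$. Choose $\zeta\in\mathbb C^n$ with $\zeta^\top v^-=0$ and $\zeta^\top v^\lambda=1$. Lemma 2 gives an admissible change $\Delta Y$ such that

$$
\Delta Y(-\mathbf j\omega_0)=\vartheta\zeta\zeta^\top,\qquad\Delta Y(\mathbf j\omega)=0\quad\text{for }\omega\in\Omega\setminus\{\pm\omega_0\}.
$$

Also subtract $\Delta Y(\mathbf j\omega_0)v^{\omega_0}$ from the entries of $h$ at the inverter buses, where $v^{\omega_0}$ is the positive-sequence amplitude of $v$.

The modified network draws the same currents as the original one at every frequency in $\Omega$, so it is consistent with (14). However, $\Delta Y(-\mathbf j\omega_0)v^\lambda=\vartheta\zeta\ne0$. The first identity in (25) fails on this network, so $z$ is not stationary there. This contradicts the hypothesis.

Thus $v^-=\chi v^\lambda$ for some $\chi\ne0$. By (25), $i^-=\chi i^\lambda$ as well. Inverting the filter map gives (15). $\blacksquare$

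## REFERENCES

[1] Y. Ojo, J. D. Watson, K. Laib and I. Lestas, "A distributed scheme for voltage and frequency control and power sharing in inverter based microgrids," arXiv:2109.10956, 2021.

[2] J. W. Simpson-Porco, F. Dörfler and F. Bullo, "Synchronization and power sharing for droop-controlled inverters in islanded microgrids," *Automatica*, 2013.

[3] F. Dörfler, J. W. Simpson-Porco and F. Bullo, "Breaking the hierarchy: Distributed control and economic optimality in microgrids," *IEEE Trans. Control Netw. Syst.*, 2016.

[4] L. Hallinan and I. Lestas, "Decentralised plug-and-play stability conditions for AC grids, Part I," arXiv:2609.07315, 2026.

[5] A. Gorbunov, Y. Chen, P. Vorobev, J. Ma and G. Verbic, "Dynamic passivity multipliers for plug-and-play stability certificates of converter-dominated grids," arXiv:2602.09150, 2026.

[6] A. Hauswirth, Z. He, S. Bolognani, G. Hug and F. Dörfler, "Optimization algorithms as robust feedback controllers," *Annu. Rev. Control*, 2024.

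[7] A. Hauswirth, S. Bolognani, G. Hug and F. Dörfler, "Timescale separation in autonomous optimization," *IEEE Trans. Autom. Control*, 2021.

[8] Y. Chen, A. Bernstein, A. Devraj and S. Meyn, "Model-free primal-dual methods for network optimization with application to real-time optimal power flow," arXiv:1909.13132, 2019.

[9] W. Wang, Z. He, G. Belgioioso, S. Bolognani and F. Dörfler, "Decentralized feedback optimization via sensitivity decoupling: Stability and sub-optimality," arXiv:2311.09408, 2023.

[10] S. Bolognani, R. Carli, G. Cavraro and S. Zampieri, "On the need for communication for voltage regulation of power distribution grids," *IEEE Trans. Control Netw. Syst.*, 2019.

[11] A. Tuladhar, H. Jin, T. Unger and K. Mauch, "Control of parallel inverters in distributed AC power systems with consideration of line impedance effect," *IEEE Trans. Ind. Appl.*, 2000.

[12] B. Liu, T. Wu, Z. Liu and J. Liu, "A small-AC-signal injection-based decentralized secondary frequency control for droop-controlled islanded microgrids," *IEEE Trans. Power Electron.*, 2020.

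[13] S. W. Director and R. A. Rohrer, "The generalized adjoint network and network sensitivities," *IEEE Trans. Circuit Theory*, 1969.

[14] M. Hermans, M. Burm, T. Van Vaerenbergh, J. Dambre and P. Bienstman, "Trainable hardware for dynamical computing using error backpropagation through physical media," *Nat. Commun.*, 2015.

[15] T. W. Hughes, M. Minkov, Y. Shi and S. Fan, "Training of photonic neural networks through in situ backpropagation and gradient measurement," *Optica*, 2018.

[16] V. R. Anisetti, A. Kandala, B. Scellier and J. M. Schwarz, "Frequency propagation: Multi-mechanism learning in nonlinear physical networks," arXiv:2208.08862, 2022.

[17] G. Kishi and K. Nakazawa, "Relations between reactive energy and group delay in lumped-constant networks," *IEEE Trans. Circuit Theory*, 1963.

[18] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.
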